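# An Inverse-Mass Law for the Gain of the Second-Order Feedback-Controlled System for Affinely Constrained Convex Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Wang, Sun and Yuan added inertia to Antipin's feedback-controlled system for convex programming. However small the masses are, their theorem requires $\Lambda=\alpha M/2+\alpha^2|g|^2<1$, where $\alpha$ is the gain and $M,|g|$ are Lipschitz constants. We determine, up to constant factors, how far this restriction can be relaxed for small masses. Let $\mu$ be the larger mass divided by the square of the total damping. Suppose that the constraints are affine, the objective has a Lipschitz gradient and a saddle point exists. Then every trajectory converges to a saddle point if $\mu(1+\Lambda)\le c$. Conversely, for all masses with $0<\mu\le1$, we construct a strongly convex program with nonnegativity constraints, $\Lambda\le C/\mu$, and a nonconstant periodic trajectory. For curved constraints, periodic trajectories already occur with $\Lambda\le C$, for every $\mu\in[0,1]$. The constants depend only on the ratio of the two dampings.

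## Keywords

Convex Programming, Feedback Control, Second-Order Differential Equation, Gap Function, Periodic Trajectory

## 1. Introduction

This paper concerns the convex program

$$\min\{f(x): g(x)\le0,\ x\in Q\},\tag{1.1}$$

where $f$ and the components of $g:\mathbb R^n\to\mathbb R^m$ are convex and differentiable, and $Q$ is nonempty, closed and convex. Its Lagrange function is $\mathcal L(x,p)=f(x)+\langle p,g(x)\rangle$. A saddle point is a pair $(x^*,p^*)\in Q\times\mathbb R^m_+$ with

$$\mathcal L(x^*,p)\le\mathcal L(x^*,p^*)\le\mathcal L(x,p^*),\qquad x\in Q,\ p\in\mathbb R_+^m.\tag{1.2}$$

Antipin [1] stabilized the projected saddle gradient flow with two feedbacks. The primal equation uses a predicted multiplier, and the dual equation evaluates the constraints at a predicted point. Chen, Wang, Sun and Yuan [2] gave the two equations masses $\mu_1,\mu_2$ and dampings $\beta_1,\beta_2$, obtaining system (2.2)–(2.4) below. They assume that the predicted multiplier is bounded and that

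$$\Lambda:=\frac{\alpha M}{2}+\alpha^2|g|^2<1-\frac{\mu_1}{\beta_1^2},\qquad \mu_2<\frac34\beta_2^2.\tag{1.3}$$

Here $\alpha$ is the gain, and $M$ and $|g|$ are Lipschitz constants of $\nabla_x\mathcal L$ and $g$. Their other parameter conditions can be met by changing the unit of time.

More is known for related systems. Without functional constraints, the first-order gradient projection flow needs no step restriction; see Bolte [3] and Abbas and Attouch [4]. Attouch and Maingé [5] found a sharp damping condition for second-order equations with cocoercive operators. Boţ and Csetnek [6] treated second-order forward-backward systems, allowing large steps in minimization problems if the damping grows with the step. With functional constraints, Qu and Li [7] studied the first-order augmented Lagrangian flow, Centorrino, Hoteit, Balta and Lygeros [8] [9] studied proportional-integral-derivative multiplier feedback, and He [10] studied an accelerated system with vanishing damping. These works do not treat (2.2)–(2.4), for which we know of no convergence theorem with $\Lambda\ge1$.

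Put

$$\mu=\frac{\max\{\mu_1,\mu_2\}}{(\beta_1+\beta_2)^2}.$$

For fixed masses and dampings, let $\Lambda_*$ be the supremum of the numbers $\Lambda_0$ such that $\Lambda<\Lambda_0$ guarantees convergence of all trajectories to saddle points. The guarantee is required for every program, in every dimension, with affine $g$, Lipschitz $\nabla f$ and a saddle point. Theorems 3.1 and 4.1 give

$$\frac c\mu-1\le\Lambda_*\le\frac C\mu\quad(0<\mu\le1),\qquad \Lambda_*=\infty\quad(\mu=0),\tag{1.4}$$

with $c,C>0$ depending only on $\beta_1/\beta_2$. Thus the gain may grow like $\mu^{-1/2}$, and in the worst case no faster. Either mass alone forces the upper bound. For curved constraints, Theorem 4.3 shows that the restriction $\Lambda<1$ can be improved by at most a constant factor, even without inertia.

The convergence proof combines a distance-plus-objective function, as in [3] [4], with a regularized gap function of Fukushima's type [11]. The gap function is evaluated at the predicted multiplier, and its parameter is dictated by the dampings. The periodic trajectories for affine constraints arise because the dual projection rectifies rapid oscillations, an instance of the dither effect [12]. The idea of building an objective around a cyclically symmetric orbit by convex interpolation comes from Goujaud, Taylor and Dieuleveut [13].

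Section 2 states the system and three lemmas. Section 3 proves convergence, and Section 4 constructs the examples.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\Pi_Q$ for the projection onto $Q$. The vectors $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$ are defined componentwise. The first lemma is standard.

**Lemma 2.1.** *A point $\tilde x\in Q$ equals $\Pi_Q(z)$ if and only if $\langle z-\tilde x,x-\tilde x\rangle\le0$ for all $x\in Q$.*

Consequently, for any $\alpha>0$, the saddle points are the solutions of

$$x=\Pi_Q(x-\alpha\nabla_x\mathcal L(x,p)),\qquad p=(p+\alpha g(x))_+.\tag{2.1}$$

The system of [2] is

$$\mu_1\ddot x+\beta_1\dot x+x=\Pi_Q(x-\alpha\nabla_x\mathcal L(x,u)),\tag{2.2}$$

$$\mu_2\ddot p+\beta_2\dot p+p=\big(p+\alpha g(x+\mu_1\ddot x+\beta_1\dot x)\big)_+,\tag{2.3}$$

$$u=(p+\alpha g(x))_+.\tag{2.4}$$

We take $\alpha,\beta_1,\beta_2>0$ and allow $\mu_1,\mu_2\ge0$. An initial velocity is prescribed only when the corresponding mass is positive.

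Let $L_0$, $L_j$ and $|g|$ be Lipschitz constants on $\mathbb R^n$ of $\nabla f$, $\nabla g_j$ and $g$. As in [2], $M=L_0+\sum_jL_j\sup_tu_j(t)$. For affine $g$ we have $M=L_0$. In that case, substituting (2.2) into (2.3) gives a globally Lipschitz differential equation, so trajectories exist for all $t\ge0$, and $\dot x,\dot p$ are locally Lipschitz.

A change of time unit preserves $\mu$, $\Lambda$ and $\beta_1/\beta_2$. We therefore assume from now on that

$$\beta_1+\beta_2=1,\qquad \mu=\max\{\mu_1,\mu_2\}.$$

The letters $c,C$ and the constants in $O(\cdot)$ depend only on $\beta_1/\beta_2$.

**Lemma 2.2** (Azagra and Mudarra [14, Theorem 1.3]). *Let $E\subset\mathbb R^n$, $\Psi_0:E\to\mathbb R$, $\Gamma:E\to\mathbb R^n$ and $L>0$ satisfy*

$$\Psi_0(z')-\Psi_0(z)-\langle\Gamma(z),z'-z\rangle\ge\frac1{2L}|\Gamma(z')-\Gamma(z)|^2,\qquad z,z'\in E.$$

*Then $\Psi_0$ has a convex extension to $\mathbb R^n$ whose gradient is $L$-Lipschitz and equals $\Gamma$ on $E$.*

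In the next lemma and in Section 3, $\|\cdot\|$ is the norm of $L^2(0,T)$.

**Lemma 2.3.** *Let $0\le\varepsilon<\lambda$ and $\beta=\lambda+\varepsilon\le1$. Suppose that $\lambda\varepsilon\ddot z+\beta\dot z+z=v=v_1+v_2$, with $v_1,v_2$ locally Lipschitz. There is a constant $K$, independent of $T$, such that*

$$\|\dot z\|\le\|\dot v_1\|+\beta^{-1}\|v_2\|+K,\qquad \|\ddot z\|\le\beta^{-1}\|\dot v\|+K.$$

*If $v$ takes values in a closed convex set, the distances from $z(t)$ and $\hat z(t)=z(t)+\varepsilon\dot z(t)$ to that set are at most $Ke^{-t}$.*

**Proof.** The transfer function $H(\omega)=[(1+i\lambda\omega)(1+i\varepsilon\omega)]^{-1}$ satisfies $|H|\le1$ and $|\omega H|\le1/\beta$, and homogeneous solutions decay exponentially. The norm bounds follow from Plancherel's theorem and causality, applied to the equation and its derivative.

For the last assertion, write $\lambda\dot{\hat z}+\hat z=v$ and $\varepsilon\dot z+z=\hat z$. Variation of constants expresses each solution as an average of its initial value and its forcing. Now use the convexity of the distance function and $\varepsilon<\lambda\le1$. $\square$

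## 3. The Second-Order Differential Equation System with Large Gain

The following theorem gives the lower bound in (1.4) and the case $\mu=0$. It assumes no bound on the multipliers, and the initial data need not be feasible.

**Theorem 3.1.** *There is $c_0>0$, depending only on $\beta_1/\beta_2$, with the following property. Suppose that $g$ is affine, $\nabla f$ is $L_0$-Lipschitz on $\mathbb R^n$, and $\mathcal L$ has a saddle point. If*

$$\mu(1+\Lambda)\le c_0,$$

*then every trajectory $(x(t),p(t))$ of (2.2)–(2.4) converges to a saddle point.*

**Proof.** Let $F=\alpha f$, and let $A$ be the Jacobian of $\alpha g$. Put

$$\ell=\alpha L_0,\qquad s=\alpha|g|,\qquad \sigma^2=1+\ell+s^2,\qquad \delta=\mu\sigma^2\le2c_0.$$

Take $c_0$ small enough that $\delta\le1$ and $4\mu<\min\beta_i^2$. Then Lemma 2.3 applies to both equations. Along the trajectory, define

$$y=\alpha g(x),\qquad w=p+y,\qquad \xi=\nabla F(x)+A^{\mathsf T}u,$$

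$$\tilde x=\Pi_Q(x-\xi),\qquad a=\tilde x-x=\mu_1\ddot x+\beta_1\dot x,\qquad \nu=-\xi-a.$$

Thus $u=w_+$, the vector $\nu$ is normal to $Q$ at $\tilde x$, and the right side of (2.3) is $\tilde p=(w+Aa)_+$. Identities involving derivatives are understood almost everywhere.

Fix a saddle point and set

$$q=u-p^*,\qquad D=F(x)-F(x^*)-\langle\nabla F(x^*),x-x^*\rangle,\qquad H=\Big\langle\frac d{dt}\nabla F(x),\dot x\Big\rangle.$$

Since $F$ is convex with $\ell$-Lipschitz gradient, $D,H\ge0$ and

$$|\nabla F(x)-\nabla F(x^*)|^2\le2\ell D,\qquad \Big|\frac d{dt}\nabla F(x)\Big|^2\le\ell H.\tag{3.1}$$

We shall bound the nondecreasing function $N=N(T)\ge0$ given by

$$N^2=\|a\|^2+\|\dot u\|^2+\int_0^TH+\max_{[0,T]}\big(|x-x^*|^2+|q|^2+D\big).$$

The letter $K$ denotes constants that may depend on everything except $T$. The symbol $\mathcal E$ denotes any expression of the form $C\delta N^2+K(1+N)$. Our aim is to prove $N^2\le\mathcal E$.

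*Step 1. Auxiliary bounds.* Multiplying $a=\mu_1\ddot x+\beta_1\dot x$ by $\dot x$ and integrating gives $\|\dot x\|\le CN+K$. By (3.1), $\|\dot\xi\|\le2\sigma N$. Nonexpansiveness of the projections gives

$$|\dot{\tilde x}|\le|\dot x|+|\dot\xi|,\qquad |\tilde p-u|\le s|a|,\qquad |\dot{\tilde p}|\le|\dot p|+s|\dot{\tilde x}|.$$

Apply Lemma 2.3, splitting $\tilde p=u+(\tilde p-u)$ in the dual equation. Using also (3.1) and $\max|z|^2\le|z(0)|^2+2\|z\|\|\dot z\|$, we obtain

$$\begin{aligned}
\|\dot\xi\|+\|\dot{\tilde x}\|+\|\ddot x\|+\|\dot y\|+\|\dot p\|+\max_{[0,T]}(|\xi|+|\dot x|)&\le C\sigma N+K,\\
\|\dot{\tilde p}\|+\|\ddot y\|+\|\ddot p\|+\max_{[0,T]}(|\dot y|+|\dot p|)&\le C\sigma^2N+K.
\end{aligned}\tag{3.2}$$

Moreover, on $[0,T]$,

$$|\nu|+|y|\le K(1+N),\qquad \operatorname{dist}(x,Q)+|p_-|\le Ke^{-t}.\tag{3.3}$$

*Step 2. An upper bound for $\int\langle\dot u,\dot y\rangle$.* Write $\beta_1=\lambda+\varepsilon$ and $\mu_1=\lambda\varepsilon$ with $\lambda>\varepsilon\ge0$, so that $\varepsilon\le2\mu/\beta_1$. For $\hat x=x+\varepsilon\dot x$ we have $\lambda\dot{\hat x}=\tilde x-\hat x$. By Lemmas 2.1 and 2.3,

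$$G:=\langle\nu,\tilde x-\hat x\rangle\ge-|\nu|\operatorname{dist}(\hat x,Q)\ge-K(1+N)e^{-t}.$$

The function $t'\mapsto\langle\nu(t),\tilde x(t')\rangle$ is maximal at $t'=t$. Hence $\langle\nu,\dot{\tilde x}\rangle=0$, and

$$\lambda\langle\dot\nu,\dot{\hat x}\rangle=\dot G+G/\lambda.$$

Since $a=\lambda\dot{\hat x}+\varepsilon\dot x$, we also have

$$\langle\dot a,\dot{\hat x}\rangle=\frac12\frac d{dt}\big(\lambda|\dot{\hat x}|^2+\varepsilon|\dot x|^2\big)+\varepsilon^2|\ddot x|^2.$$

Integrating these identities and using $\xi=-\nu-a$ gives $\int_0^T\langle\dot\xi,\dot x+\varepsilon\ddot x\rangle\le K(1+N)$. By (3.2), $\varepsilon\|\dot\xi\|\|\ddot x\|\le\mathcal E$. Therefore

$$\int_0^TH+\int_0^T\langle\dot u,\dot y\rangle=\int_0^T\langle\dot\xi,\dot x\rangle\le\mathcal E.\tag{3.4}$$

*Step 3. A lower bound for the same integral.* Put $v=(w+Aa)_-$ and $v^0=(w+\beta_1\dot y)_-$. Since $Aa=\mu_1\ddot y+\beta_1\dot y$ and $\beta_1+\beta_2=1$, equation (2.3) becomes

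$$\beta_2\dot w=y+\dot y+v+\mu_1\ddot y-\mu_2\ddot p=y+\dot y+v^0+\eta.\tag{3.5}$$

The last equality defines $\eta$. We have $|\eta|\le2\mu|\ddot y|+\mu|\ddot p|$, so $\|\eta\|^2\le\mathcal E$ by (3.2).

Define

$$r=(y+\beta_2u)_-,\qquad S_j=\tfrac12(y_j^2-r_j^2)\ge\tfrac12(y_j)_+^2.$$

The sum $\sum_jS_j=\max_{z\ge-\beta_2u}(\langle y,z\rangle-|z|^2/2)$ is the gap function mentioned in the introduction. Let $\zeta_j=\dot y_j-r_j$ where $w_j>0$, and $\zeta_j=0$ elsewhere.

Fix a component and omit its index. We have

$$\dot S=(y+r)\dot y+\beta_2r\dot u,\qquad r(y+r)=-\beta_2ur.$$

Where $w>0$, we have $\dot u=\dot w$, and (3.5) gives

$$\beta_2\dot u\dot y-\dot S=\beta_2\dot w\,\zeta-(y+r)\dot y=\zeta^2+(v^0+\eta)\zeta+\beta_2ur.$$

On this set $r\ge0$ implies

$$(\dot y)_-\le|\zeta|,\qquad v^0\le\beta_1(\dot y)_-\le\beta_1|\zeta|.\tag{3.6}$$

It follows that

$$\beta_2\dot u\dot y-\dot S\ge\beta_2\zeta^2-|\eta\zeta|\ge\tfrac12\beta_2\zeta^2-C\eta^2.$$

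Where $w\le0$, we have $\dot u=0$ and $\dot S=y_+\dot y$, with $y_+\le p_-\le Ke^{-t}$.

Now sum over the components, integrate, and compare with (3.4). This yields

$$\int_0^TH+\|\zeta\|^2+|y(T)_+|^2\le\mathcal E.\tag{3.7}$$

Finally, if $u_jv_j>0$, then $u_j+v_j=-(Aa)_j\le|\zeta_j|+\mu|\ddot y_j|$ by (3.6). Hence

$$0\le\int_0^T\langle u,v\rangle\le\|\zeta\|^2+\mu^2\|\ddot y\|^2\le\mathcal E.\tag{3.8}$$

*Step 4. The distance to the saddle point.* Let

$$W=\tfrac12|q|^2+\langle p^*,w_-\rangle,\qquad \Phi=\alpha\big(\mathcal L(x,p^*)-\mathcal L(x^*,p^*)\big).$$

We have $\Phi=D+\alpha\langle\nabla_x\mathcal L(x^*,p^*),x-x^*\rangle$. Thus $\Phi\ge D-Ke^{-t}$, by (1.2) and (3.3). Also $\dot W=\langle q,\dot w\rangle$ and $\langle q,v\rangle\le\langle u,v\rangle$, so (3.5) gives

$$\beta_2\dot W\le\langle q,y+\dot y\rangle+\langle u,v\rangle+\langle q,\mu_1\ddot y-\mu_2\ddot p\rangle.\tag{3.9}$$

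Put

$$I=\langle\xi+a,a\rangle=|a|^2+\beta_1\dot\Phi+\beta_1\langle q,\dot y\rangle+\mu_1\langle\xi,\ddot x\rangle.$$

Convexity and (1.2) give $\langle\xi,x-x^*\rangle\ge\alpha(\mathcal L(x,u)-\mathcal L(x^*,u))\ge\Phi+\langle q,y\rangle$. Testing the normal vector $\nu$ against $x^*$ and against $\Pi_Q(x)$, we therefore find

$$\langle a,x-x^*\rangle+\Phi+\langle q,y\rangle+I\le0,\qquad I\le K(1+N)e^{-t}.\tag{3.10}$$

For $\kappa\in\{\beta_1,1\}$, add (3.9), the first inequality in (3.10), and $\kappa/\beta_1-1$ times the second. The result is

$$\dot V_\kappa+\frac\kappa{\beta_1}|a|^2-(1-\kappa)\langle q,\dot y\rangle\le\langle u,v\rangle+R_\kappa+K(1+N)e^{-t},\tag{3.11}$$

where

$$V_\kappa=\frac{\beta_1}2|x-x^*|^2+\beta_2W+\kappa\Phi,$$

$$R_\kappa=\langle q,\mu_1\ddot y-\mu_2\ddot p\rangle-\mu_1\Big\langle x-x^*+\frac\kappa{\beta_1}\xi,\ddot x\Big\rangle.$$

One integration by parts and (3.2) show that $|\int_0^TR_\kappa|\le\mathcal E$. Integrate (3.11) and use (3.8). The choices $\kappa=1$ and $\kappa=\beta_1$ give, respectively,

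$$|x(T)-x^*|^2+|q(T)|^2+D(T)+\|a\|^2\le\mathcal E,\qquad -\int_0^T\langle q,\dot y\rangle\le\mathcal E.\tag{3.12}$$

*Step 5. Closing the estimate.* Since $u\ge0$, we have $\langle q,y\rangle\le|q||y_+|+K(1+N)$. By (3.7) and (3.12),

$$\int_0^T\langle\dot u,y\rangle=\langle q,y\rangle\Big|_0^T-\int_0^T\langle q,\dot y\rangle\le\mathcal E.$$

Multiply (3.5) by $\dot u$, recalling that $\dot u_j=0$ where $w_j\le0$. By (3.4) and (3.6),

$$\beta_2\|\dot u\|^2\le\mathcal E+\|\dot u\|(\|\zeta\|+\|\eta\|).$$

Hence $\|\dot u\|^2\le\mathcal E$. All these estimates hold for every $T$, and $N$ is nondecreasing, so

$$N^2\le C\delta N^2+K(1+N).$$

Decrease $c_0$ until $C\delta\le1/2$. Then $N$ is bounded on $[0,\infty)$.

*Step 6. Convergence.* The bounds (3.2) and (3.8) now hold on $[0,\infty)$. Each of $\dot x$, $\dot p$, $a$ and $\tilde p-p=\mu_2\ddot p+\beta_2\dot p$ lies in $L^2(0,\infty)$ together with its derivative, and therefore tends to zero. Since $|\tilde p-u|\le s|a|$, also $p-u\to0$. Thus $(x,p)$ is bounded, and all its accumulation points satisfy (2.1).

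Take $(x^*,p^*)$ to be the limit of $(x(t_k),p(t_k))$ for some $t_k\to\infty$. The preceding steps apply to this saddle point. Complementarity gives $\langle p^*,(p^*+\alpha g(x^*))_-\rangle=0$, so $V_1(t_k)\to0$.

Integration by parts shows that $\sup_{t\ge t_k}|\int_{t_k}^tR_1|\to0$. Indeed, the boundary terms tend to zero and the remaining integrands are products of $L^2$ functions. The other terms on the right of (3.11) are integrable. Consequently $\limsup_{t\to\infty}V_1(t)\le0$. Since $\Phi\ge-Ke^{-t}$, we conclude that $x\to x^*$ and $u\to p^*$, and hence $p\to p^*$. $\square$

## 4. Examples with Periodic Trajectories

Both examples have $Q=\mathbb R^n$, a unique primal solution and a saddle point. Their trajectories are periodic, so the predicted multipliers are bounded, as required in [2].

**Theorem 4.1.** *There is $C_1$, depending only on $\beta_1/\beta_2$, with the following property. Let $\mu_1,\mu_2\ge0$, $0<\mu\le1$ and $\alpha^2\mu\ge C_1$. Then there are $n$ and a strongly convex $f:\mathbb R^n\to\mathbb R$ with $L_0\le C_1\alpha$ such that, for $g(x)=-x$ and $Q=\mathbb R^n$, system (2.2)–(2.4) has a periodic trajectory with nonconstant $x(t)$. If $\alpha^2\min\{\mu_1,\mu_2\}\ge C_1$, one can take $n=3$.*

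Here $\Lambda\le(1+C_1/2)\alpha^2$, so the choice $\alpha^2=C_1/\mu$ proves the upper bound in (1.4).

We first reduce the construction to scalar functions. They are $2\pi$-periodic in a variable $\theta$. A prime denotes $d/d\theta$, and $\mathbb M$ denotes the mean over a period.

**Lemma 4.2.** *Let $y$ be $C^1$, and let $\gamma$ be Lipschitz with Riemann integrable derivative. Suppose that $|y'|,|\gamma'|\le K_0$ and that $\Theta(\tau)=\mathbb M[\gamma\,y(\cdot+\tau)]$ satisfies*

$$\Theta'(0)=0,\qquad \Theta(0)-\Theta(\tau)\ge\kappa_0\tau^2\quad(|\tau|\le\pi),\tag{4.1}$$

*where $\kappa_0>0$. Put $Y_j(\theta)=y(\theta+2\pi j/n)$ and $\Gamma_j(\theta)=\gamma(\theta+2\pi j/n)$ for $1\le j\le n$. For large $n$, there is a strongly convex $\Psi$ with $(1+8K_0^2/\kappa_0)$-Lipschitz gradient such that $\nabla\Psi(Y(\theta))=\Gamma(\theta)$ for all $\theta$.*

**Proof.** Since $\mathbb M[\gamma y']=0$, the function $\Psi_0(\theta)=\int_0^\theta\langle\Gamma,Y'\rangle$ is periodic. We have

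$$\begin{aligned}
\mathcal B(\theta,\tau)&:=\Psi_0(\theta+\tau)-\Psi_0(\theta)-\langle\Gamma(\theta),Y(\theta+\tau)-Y(\theta)\rangle\\
&=\int_0^\tau\!\int_0^{\tau_1}\langle\Gamma'(\theta+\tau_2),Y'(\theta+\tau_1)\rangle\,d\tau_2\,d\tau_1.
\end{aligned}$$

The integrand divided by $n$ is a Riemann sum for $\mathbb M[\gamma'(\cdot+\tau_2)y'(\cdot+\tau_1)]$. Darboux's criterion for $\gamma'$ and the uniform continuity of $y'$ show that the error tends to zero, uniformly in $\theta,\tau_1,\tau_2$. Fix any $n$ for which this error is at most $\kappa_0$.

The double integral of the mean is $\Theta(0)-\Theta(\tau)+\tau\Theta'(0)$. Therefore

$$\mathcal B(\theta,\tau)\ge n\kappa_0\tau^2/2,\qquad|\tau|\le\pi.$$

Adding this inequality to the one with the endpoints exchanged shows that $Y$ is injective modulo $2\pi$.

Let $\rho=\min\{1,\kappa_0/(2K_0^2)\}$, and consider the data $\Psi_0-\rho|Y|^2/2$ and $\Gamma-\rho Y$ on the curve $Y$. Their remainder $\mathcal B$ is at least $n\kappa_0\tau^2/4$, and their squared gradient increment is at most $4nK_0^2\tau^2$. Apply Lemma 2.2 with $L=8K_0^2/\kappa_0$, and add $\rho|\cdot|^2/2$ to the extension. $\square$

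**Proof of Theorem 4.1.** Let $\theta=t/h$, where $h\in(0,1]$ will be chosen. The left sides of (2.2) and (2.3) become the operators

$$T_j=1+\frac{\beta_j}h\frac d{d\theta}+\frac{\mu_j}{h^2}\frac{d^2}{d\theta^2},\qquad j=1,2.$$

Their symbols $T_j(k)=1+i\beta_jk/h-\mu_jk^2/h^2$ satisfy

$$|T_j(k)|\ge c\big(|k|/h+\mu_jk^2/h^2\big),\qquad k\in\mathbb Z\setminus\{0\}.\tag{4.2}$$

Indeed, $|T_j(k)|\ge\beta_j|k|/h\ge\beta_j$ and $\mu_jk^2/h^2\le|T_j(k)|+1$. No symbol value vanishes, so $T_j^{-1}$ maps continuous periodic functions boundedly into $C^1$.

For a smooth periodic function $Z$, define

$$p=T_2^{-1}Z_+,\qquad y=T_1^{-1}(Z-p),\qquad w=p+y,\qquad u=w_+,$$

$$\gamma=-u-\alpha^{-2}(Z-w).$$

Then

$$T_2p=(p+T_1y)_+,\qquad (T_1-1)y=-\alpha^2(\gamma+u).\tag{4.3}$$

The function $u'=w'\mathbf 1_{\{w>0\}}$ is discontinuous only at simple zeros of $w$, which form an at most countable set. Hence $\gamma'$ is Riemann integrable.

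Suppose that Lemma 4.2 applies with $K_0,\kappa_0$ depending only on $\beta_1/\beta_2$. Set

$$f(x)=\alpha^{-1}\Psi(-\alpha x),\qquad x(t)=-\alpha^{-1}Y(t/h),\qquad p_j(t)=p(t/h+2\pi j/n).$$

Equations (4.3) are then exactly the components of (2.2)–(2.4) for $g(x)=-x$, and $L_0\le C\alpha$. So it suffices to find a suitable $Z$.

*A criterion for (4.1).* We use a continuous family $Z=Z_\varphi$, $|\varphi|\le\pi/4$. Write

$$y=\text{const}-\cos\theta+r,\qquad U=\mathbb M[ue^{i\theta}].$$

Suppose that, for some $\kappa>0$ and all $\varphi,\tau$,

$$|U-\kappa e^{i\varphi}|\le\frac\kappa5,\qquad |\mathbb M[u'r'(\cdot+\tau)]|+\frac{\|Z'-w'\|_\infty\|y'\|_\infty}{\alpha^2}\le\frac\kappa{100}.\tag{4.4}$$

Then $\Theta(\tau)=\operatorname{Re}(Ue^{i\tau})+\Theta_1(\tau)$ with $|\Theta_1''|\le\kappa/100$. By periodicity, $|\Theta_1'|\le\pi\kappa/100$.

The number $\Theta'(0)=-\operatorname{Im}U+\Theta_1'(0)$ depends continuously on $\varphi$ and has opposite signs at $\varphi=\pm\pi/4$. Choose $\varphi$ where it vanishes. Then $\operatorname{Re}U\ge\kappa/2$ and $|\operatorname{Im}U|\le\pi\kappa/100$. For $|\tau|\le\pi$,

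$$\Theta(0)-\Theta(\tau)\ge\frac\kappa2(1-\cos\tau)-\frac{\pi\kappa}{100}|\sin\tau-\tau|-\frac{\kappa\tau^2}{200}\ge\frac{\kappa\tau^2}{20}.$$

Thus (4.4) implies (4.1) with $\kappa_0=\kappa/20$. The family depends on which mass is larger.

*Case 1: $\mu_1=\mu$.* We use an oscillation that is visible in the acceleration but small in the velocity. Take $h=1$ and

$$y_0=-10-\cos\theta,\qquad p_0=12+\cos\theta+\cos(\theta-\varphi),$$

$$\psi_1=T_2p_0,\qquad \psi_2=(T_2-1)p_0-T_1y_0.$$

Both $\psi_1$ and $\psi_2$ are positive, since $|T_j(\pm1)|$ and $|T_j(\pm1)-1|$ are at most $\sqrt2$. Fix a smooth periodic $\chi\ge0$ of mean one, supported in $(0,\pi)$ modulo $2\pi$. For an integer $J\ge2$, put

$$Z=\psi_1\chi(J\theta)-\psi_2\chi(J\theta+\pi).$$

The two terms have disjoint supports, so $Z_+=\psi_1\chi(J\theta)$.

The functions $Z_+-\psi_1$ and $Z-\psi_1+\psi_2$ contain only frequencies $|k|\ge J-1$. The absolute values of their Fourier coefficients sum to at most $C$. With $r=y-y_0$, we have

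$$T_2(p-p_0)=Z_+-\psi_1,\qquad T_1r=(Z-\psi_1+\psi_2)-(p-p_0).$$

Therefore (4.2) gives

$$\|p-p_0\|_\infty\le\frac CJ,\qquad \|p'-p_0'\|_\infty\le\frac C{1+\mu_2J},\qquad \|r\|_{C^1}\le\frac C{1+\mu_1J}.\tag{4.5}$$

Choose $J=\lceil J_0/\mu\rceil$ with $J_0\ge2$. Then

$$u=2+\cos(\theta-\varphi)+O(1/J_0),\qquad |u'|+|y'|\le C,\qquad |Z'-w'|\le CJ.$$

Taking first $J_0$ and then $C_1$ large gives (4.4) with $\kappa=1/2$, as well as $|\gamma'|\le C$.

*Case 2: $\mu_2=\mu$.* Now $\mu_1$ may vanish, and we confine the oscillation to times when $u=0$.

Fix a nonzero, smooth, even, periodic function $d\ge0$ that vanishes on $[0,3\pi/4]$ and is nondecreasing on $[0,\pi]$. Let $b$ be the periodic solution of

$$b''=(d-\mathbb Md)/\pi,\qquad b(\pi/8)=0.$$

The function $b$ is even. On $[0,\pi]$, its derivative is convex and vanishes at both endpoints, and $b''(0)<0$. Thus $b$ strictly decreases on $[0,\pi]$. In particular, $b\le-c$ on the support of $d$, and $\kappa_1=\mathbb M[b_+\cos\theta]>0$.

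We shall choose $B\ge1$, $\varepsilon\in(0,1/2]$ and an integer $J\ge1$, in that order. Set

$$h=\varepsilon\mu,\qquad \Omega=\varepsilon^{-2}\mu^{-1},$$

$$r_1=B\Omega\,d(\theta-\varphi)\operatorname{Re}\frac{e^{iJ\theta}}{T_1(J)},\qquad Z=B\,\mathbb Mb+T_1(-\cos\theta+r_1).$$

Since $1/h=\varepsilon\Omega$, the bound (4.2) and the product rule give

$$|r_1|\le\frac{CB}{\varepsilon J},\qquad |r_1'|\le\frac{CB}\varepsilon,\qquad T_1r_1=B\Omega\big[d(\theta-\varphi)\cos J\theta+O(1/J)\big].$$

Also $|T_1(\pm1)|\le3\Omega$, because $\mu_1\le\mu$. Consequently $|Z'|\le CB\Omega J$, and

$$Z_+=B\Omega\big[d(\theta-\varphi)(\cos J\theta)_++O(\varepsilon^2+1/B+1/J)\big].\tag{4.6}$$

For $k\ne0$,

$$\frac\Omega{T_2(k)}=\frac1{-k^2+i\varepsilon\beta_2k+\varepsilon^2\mu}=-\frac{1+O(\varepsilon)}{k^2}.$$

The periodic kernel with coefficients $-k^{-2}$, $k\ne0$, is Lipschitz. The function $(\cos J\theta)_+-1/\pi$ has a periodic primitive of size $O(1/J)$. Applying $T_2^{-1}$ to (4.6) and integrating by parts, we obtain

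$$p-\mathbb Mp=B\big[b(\theta-\varphi)-\mathbb Mb+O(\varepsilon+1/B+1/J)\big].$$

Parseval's identity also gives $\|p''\|_{L^2}\le CB$.

Next,

$$y=B\,\mathbb Mb-\mathbb Mp-\cos\theta+r_1+r_2,\qquad r_2=-T_1^{-1}(p-\mathbb Mp).$$

Since $|T_1(k)|\ge c/\varepsilon$ for $k\ne0$, we have $\|r_2\|_{C^1}+\|r_2''\|_{L^2}\le C\varepsilon B$. It follows that both $w$ and $w-r_1$ have the form

$$B\Big[b(\theta-\varphi)+O\Big(\frac1B+\varepsilon+\frac1{\varepsilon J}\Big)\Big].\tag{4.7}$$

When this error is small, the first condition in (4.4) holds with $\kappa=B\kappa_1$. Moreover, both functions are then negative on the support of $r_1$, so $u=(w-r_1)_+$.

We have $\|(w-r_1)''\|_{L^2}\le CB$, and hence $|u'|\le CB$. Approximating the positive part by smooth convex functions shows that $u''\ge-|(w-r_1)''|$ in distributions. Since $u''$ has total mass zero, the total variation of $u'$ is at most $CB$. For $r=r_1+r_2$, an integration by parts now gives

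$$|\mathbb M[u'r'(\cdot+\tau)]|\le CB\big(\|r_1\|_\infty+\|r_2'\|_\infty\big)\le CB^2\Big(\frac1{\varepsilon J}+\varepsilon\Big).$$

Choose $B$ large, then $\varepsilon$ small, then $J$ large, so that the error in (4.7) is small enough and the last bound is at most $\kappa/200$. These choices depend only on $\beta_1/\beta_2$. Once they are fixed, $|y'|+|u'|\le C$ and $|Z'-w'|\le C/\mu$. Taking $C_1$ large completes (4.4) and gives $|\gamma'|\le C$.

*Three variables.* Suppose that $\alpha^2\mu_*\ge C_1$, where $\mu_*=\min\{\mu_1,\mu_2\}$. Use the construction of Case 1 with $J=\lceil J_0/\mu_*\rceil$. The bounds (4.5) hold regardless of which mass is larger, so (4.4) follows as before.

For large $J_0$ and $C_1$, they also make $\gamma'$ and $y'$ uniformly as close as we wish to $\sin(\theta-\varphi)$ and $\sin\theta$. An average over three equally spaced points is exact for trigonometric polynomials of degree two. Thus the Riemann-sum error in Lemma 4.2 is at most $\kappa_0=1/40$ with $n=3$. $\square$

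The second example shows that Theorem 3.1 does not extend to curved constraints.

**Theorem 4.3.** *There is $C_2$, depending only on $\beta_1/\beta_2$, with the following property. For all $\mu_1,\mu_2\in[0,1]$ and $\alpha>0$, there is a program on $Q=\mathbb R^2$ for which (2.2)–(2.4) has a periodic trajectory with nonconstant $x(t)$ and $\Lambda\le C_2$. Its objective is a strongly convex quadratic, and its two constraints are smooth, convex and satisfy Slater's condition.*

**Proof.** The system and $\Lambda$ depend on $\alpha,f,g$ only through $\alpha f$ and $\alpha g$, so we may take $\alpha=1$. Identify $\mathbb R^2$ with $\mathbb C$, write $\mathbf 1=(1,1)$, and put

$$\omega=\frac2{\beta_1},\qquad z_j=-\mu_j\omega^2+i\beta_j\omega,\qquad R=|1+z_1|\ge2,\qquad \vartheta=-\frac{z_2(2+z_1)}{1+z_1}.$$

Fix a smooth $\chi$ equal to zero on $[0,3/2]$ and to one on $[2,\infty)$. Fix a smooth $\phi$ that vanishes on $[0,1]$, has $\phi''>0$ on $(1,\infty)$, and has bounded first and second derivatives. For $B>0$, define

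$$f(x)=\tfrac12|x|^2-(R+1)\langle\mathbf 1,x\rangle,$$

$$g(x)=x+\chi(|x|)(\vartheta-1)x+B\big(\phi(|x|)-\phi(R)\big)\mathbf 1.$$

The first two terms of $g$ have second derivatives bounded by $C$ and supported in the annulus $3/2\le|x|\le2$. The function $\phi(|x|)$ is convex, and its Hessian is uniformly positive definite on that annulus. Hence both components of $g$ are convex for large $B$. Both components of $g(0)$ are negative.

Consider

$$x(t)=e^{i\omega t},\qquad p(t)=\big(R+1+B\phi(R)\big)\mathbf 1-(2+z_1)x(t).$$

On the unit circle, $g(x)=x-B\phi(R)\mathbf 1$ and the Jacobian of $g$ is the identity. The vector $p+g(x)$ has positive components, so

$$u=(R+1)\mathbf 1-(1+z_1)x,\qquad \nabla_x\mathcal L(x,u)=-z_1x.$$

This verifies (2.2). The predicted point $(1+z_1)x$ has modulus $R$, and therefore

$$g\big((1+z_1)x\big)=-z_2(2+z_1)x=\mu_2\ddot p+\beta_2\dot p.$$

For large $B$, the vector $p+g((1+z_1)x)$ also has positive components, which verifies (2.3).

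The numbers $z_j$, $R$ and $\vartheta$ are bounded uniformly over $\mu_1,\mu_2\in[0,1]$. Thus one value of $B$ works for all these masses, and $L_0$, $L_j$, $|g|$ and $u$ are uniformly bounded. Hence $\Lambda\le C_2$. $\square$

## 5. Conclusion

For affine constraints, a Lipschitz objective gradient and a Lagrange function with a saddle point, the worst-case threshold for $\Lambda$ in system (2.2)–(2.4) has exact order $1/\mu$ as $\mu\to0$, with the damping ratio fixed. This improves the restriction in [2] by an unbounded factor, and Theorem 4.1 rules out any further improvement in order. For curved constraints, only a constant factor can be gained.

We have not optimized the constants, so Theorem 3.1 does not replace (1.3) when the masses are comparable to the squared dampings. Our sharpness result concerns the combined quantity $\Lambda$. Whether $\alpha^2|g|^2$ may exceed the order $1/\mu$ when $\alpha L_0$ stays bounded is not settled here.

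## References

[1] Antipin, A.S. (1994) Feedback-Controlled Saddle Gradient Processes. *Automation and Remote Control*, **55**, 311-320.

[2] Chen, X.X., Wang, L., Sun, J.H. and Yuan, Y.H. (2022) The Second-Order Differential Equation System with the Feedback Controls for Solving Convex Programming. *Open Journal of Applied Sciences*, **12**, 977-989.

[3] Bolte, J. (2003) Continuous Gradient Projection Method in Hilbert Spaces. *Journal of Optimization Theory and Applications*, **119**, 235-259.

[4] Abbas, B. and Attouch, H. (2014) Dynamical Systems and Forward-Backward Algorithms Associated with the Sum of a Convex Subdifferential and a Monotone Cocoercive Operator. arXiv:1403.6312.

[5] Attouch, H. and Maingé, P.-E. (2011) Asymptotic Behavior of Second-Order Dissipative Evolution Equations Combining Potential with Non-Potential Effects. *ESAIM: Control, Optimisation and Calculus of Variations*, **17**, 836-857.

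[6] Boţ, R.I. and Csetnek, E.R. (2016) Second Order Forward-Backward Dynamical Systems for Monotone Inclusion Problems. *SIAM Journal on Control and Optimization*, **54**, 1423-1443.

[7] Qu, G. and Li, N. (2019) On the Exponential Stability of Primal-Dual Gradient Dynamics. *IEEE Control Systems Letters*, **3**, 43-48.

[8] Centorrino, V., Hoteit, R., Balta, E.C. and Lygeros, J. (2026) A Unified Control-Theoretic Framework for Saddle-Point Dynamics in Constrained Optimization. arXiv:2604.09252.

[9] Centorrino, V., Hoteit, R., Balta, E.C. and Lygeros, J. (2026) SPPID: Saddle-Point PID for Constrained Optimization. arXiv:2609.31086.

[10] He, X. (2026) Accelerated Primal-Dual Dynamical Systems for Convex Optimization with Nonlinear Inequality Constraints. arXiv:2609.01415.

[11] Fukushima, M. (1992) Equivalent Differentiable Optimization Problems and Descent Methods for Asymmetric Variational Inequality Problems. *Mathematical Programming*, **53**, 99-110.

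[12] Zames, G. and Shneydor, N.A. (1976) Dither in Nonlinear Systems. *IEEE Transactions on Automatic Control*, **21**, 660-667.

[13] Goujaud, B., Taylor, A. and Dieuleveut, A. (2023) Provable Non-Accelerations of the Heavy-Ball Method. arXiv:2307.11291.

[14] Azagra, D. and Mudarra, C. (2017) An Extension Theorem for Convex Functions of Class $C^{1,1}$ on Hilbert Spaces. *Journal of Mathematical Analysis and Applications*, **446**, 1167-1182. Theorem numbering as in arXiv:1603.00241.
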